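# A Short Proof of Consistency for Extreme Depth-based Quantile Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the set of points whose halfspace depth is at most $\beta$, where $\beta$ is chosen so that this set has a very small probability $p$. He and Einmahl estimated this region by extrapolation and proved the estimator consistent in a relative sense. Their theorem concerns multivariate regularly varying distributions with an asymptotically Pareto radius and tail mass in every direction, under rate conditions on $p$ and on the estimator of the extreme value index. This paper gives a short, self-contained proof of the full theorem. The regions are compared through positively homogeneous functions, so that one elementary lemma supplies all the uniformity that is needed. The only probabilistic tool is Chebyshev's inequality for a binomial count.

**Key words.** Extreme value statistics, halfspace depth, multivariate quantile, regular variation.

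**JEL codes.** C13, C14.

## 1. Introduction

The halfspace depth of Tukey (1975) orders the points of $\mathbb R^d$ from central to outlying, and so yields a notion of multivariate quantile. For a random vector $X$ with law $P$, the depth $HD(x,P)$ is the infimum of $P(H)$ over the closed halfspaces $H$ containing $x$. The quantile region with probability $p$ is

$$\mathcal Q=\{x\in\mathbb R^d: HD(x,P)\le\beta\},\qquad\text{with $\beta$ such that } P(\mathcal Q)=p. \tag{1}$$

When $p$ is of order $1/n$ or smaller, a sample of size $n$ may miss $\mathcal Q$ altogether. He and Einmahl (2014, 2017) therefore estimate its shape from the $k$ observations of largest norm and then dilate that shape. The aim here is to give a simpler proof of their consistency theorem. The model is the following, with $\|\cdot\|$ the Euclidean norm.

**Assumption 1.** *There is a measure $\nu$, finite on Borel sets bounded away from the origin, such that every such set $B$ with $\nu(\partial B)=0$ satisfies*

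$$\lim_{t\to\infty}\frac{\mathbb P(X\in tB)}{\mathbb P(\|X\|\ge t)}=\nu(B). \tag{2}$$

The extreme value index $\gamma>0$ is defined by the standard scaling property of such a limit (see Resnick, 2007, Chapter 6): for all Borel sets $B$ bounded away from the origin,

$$\nu(tB)=t^{-1/\gamma}\nu(B),\qquad t>0. \tag{3}$$

The proof in He and Einmahl (2014) runs through six lemmas and three propositions. It also imports a uniform convergence lemma from Einmahl et al. (2015), a ratio limit theorem for empirical processes from Alexander (1987), and the concluding argument of Cai et al. (2011). The proof below has one lemma and two propositions, and uses none of these results. Two observations make this possible.

First, the limiting depth is an infimum of terms that blow up as the halfspace approaches the origin. The original proof removes the offending directions by truncation, for the true, the limiting and the estimated depth. But the power $-\gamma$ of the limiting depth is a maximum of linear functions with bounded coefficients. In this form no truncation is needed, and the effect of estimating the coefficients is immediate.

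Second, halfspaces, exteriors of balls, the limiting shape and its estimate are all sets $\{f\ge1\}$ with $f$ continuous and positively homogeneous. All small perturbations of such a set lie between two fixed sets of the same kind. This one fact handles uniformity over directions (for the population and for the sample), the random threshold and the random shape.

Several ingredients are borrowed. Obtaining uniform convergence from brackets and a finite cover is classical; see Ranga Rao (1962) and Billingsley and Topsøe (1967) for uniformity in weak convergence. Kong and Mizera (2012) describe depth regions by linear constraints, and Brunel (2019) uses that description to study empirical regions at a fixed level. Enclosing a region between two dilates of its limiting shape follows Cai et al. (2011) and He and Einmahl (2014). The treatment of the random threshold is standard (Resnick, 2007), and the extrapolation goes back to Weissman (1978).

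I know of no proof of the theorem other than He and Einmahl's; Singha et al. (2025) and Clémençon et al. (2026) quote results from their paper. The statement, numbering and comparisons here refer to the 2014 version, as I have not seen the proofs in the journal version.

Section 2 defines the estimator and states the theorem. Section 3 contains the proof.

## 2. Main Results

Let $X_1,\dots,X_n$ be independent copies of $X$, with empirical measure $P_n$. Let $\Theta$ be the unit sphere, and put $H_{r,u}=\{x:u^Tx\ge r\}$ for $r\in\mathbb R$ and $u\in\Theta$. For a set function $\mu$ on halfspaces, write

$$HD(x,\mu)=\inf_{u\in\Theta}\mu(H_{u^Tx,\,u}). \tag{4}$$

For $\mu=P$ this is the depth defined above. The remaining assumptions are as follows.

**Assumption 2.** *The probability $p=p_n>0$ tends to $0$, and $\beta=\beta_n$ and $\mathcal Q=\mathcal Q_n$ satisfy (1).*

**Assumption 3.** *$t^{1/\gamma}\,\mathbb P(\|X\|\ge t)\to c\in(0,\infty)$ as $t\to\infty$.*

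**Assumption 4.** *$\delta_0=\inf_{u\in\Theta}\nu(H_{1,u})$ is positive.*

**Assumption 5.** *The integers $k=k_n\in\{1,\dots,n\}$ tend to infinity, and $k=o(n)$.*

He and Einmahl's estimator is built as follows. Let $\widehat U$ be the $k$-th largest of the radii $\|X_i\|$, and let $\widehat\gamma$ be an estimator of $\gamma$. Set

$$\widehat\nu(B)=\frac nkP_n(\widehat UB),\qquad \widehat\nu^*(H_{r,u})=\begin{cases}r^{-1/\widehat\gamma}\,\widehat\nu(H_{1,u}),&r>0,\\ \infty,&r\le0.\end{cases}$$

The estimated shape and dilation factor are

$$\widehat S=\{rw: w\in\Theta,\ r\ge HD(w,\widehat\nu^*)^{\widehat\gamma}\},\qquad \widehat t_n=\widehat U\left(\frac{k\,\widehat\nu(\widehat S)}{np}\right)^{\widehat\gamma},$$

and the estimated region and contour are

$$\widehat{\mathcal Q}_n=\widehat t_n\widehat S,\qquad \widehat{\mathcal C}_n=\{\widehat t_n\,HD(w,\widehat\nu^*)^{\widehat\gamma}\,w: w\in\Theta\}. \tag{5}$$

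Any convention may be used when $\widehat U=0$, $\widehat\gamma\le0$ or some $\widehat\nu(H_{1,u})=0$. The proof shows that these cases have vanishing probability.

**Theorem 1** (He and Einmahl). *Let Assumptions 1–5 hold. If $\sqrt k(\widehat\gamma-\gamma)=O_{\mathbb P}(1)$ and $(\log np)/\sqrt k\to0$, then*

$$\sup_{x\in\widehat{\mathcal C}_n}|\log HD(x,P)-\log\beta|\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\frac{P(\mathcal Q_n\,\Delta\,\widehat{\mathcal Q}_n)}{p}\xrightarrow{\mathbb P}0.$$

**Remark 1.** Assumptions 1, 3, 4 and 5 are those of He and Einmahl, and Assumption 2 is their standing set-up. They also assume that the distribution functions of $\|X\|$ and of all $u^TX$, and the quantile function of $\|X\|$, are continuous, and that depth contours at positive levels are $P$-null. These conditions guarantee that a level $\beta$ as in (1) exists for every $p\in(0,1)$. The proof below works for any such level and does not use them.

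**Remark 2.** The two rate conditions enter only through their consequences $\widehat\gamma\xrightarrow{\mathbb P}\gamma$ and $(\widehat\gamma-\gamma)\log(k/(np))\xrightarrow{\mathbb P}0$, and may be replaced by these.

## 3. Proofs

The conditions of Theorem 1 are in force throughout. Write $\alpha=1/\gamma$. The symbol $\sim$ means that the ratio tends to $1$, and "w.h.p." means on events whose probability tends to $1$.

Let $\mathcal G$ be the space of continuous $f:\mathbb R^d\to\mathbb R$ with $f(tx)=tf(x)$ for all $t\ge0$, normed by $\|f\|_\Theta=\max_\Theta|f|$. For $f\in\mathcal G$ put

$$[f]=\{x:f(x)\ge1\}.$$

This set is closed and misses the origin, and $t[f]=[f/t]$ for $t>0$. By (3),

$$\nu\{f>1\}=\lim_{t\downarrow1}\nu(t[f])=\nu[f]<\infty. \tag{6}$$

Hence $\partial[f]\subset\{f=1\}$ is $\nu$-null, and Assumptions 1 and 3 give

$$\lim_{t\to\infty}\frac{P(t[f])}{ct^{-\alpha}}=\nu[f],\qquad f\in\mathcal G. \tag{7}$$

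For measures $\mu_n$, random or not, write $\mu_n\rightsquigarrow\nu$ if $\mu_n[f]\xrightarrow{\mathbb P}\nu[f]$ for each fixed $f\in\mathcal G$.

**Lemma 1.** *The map $f\mapsto\nu[f]$ is continuous on $\mathcal G$. If $\mu_n\rightsquigarrow\nu$, then:*

*(a) $\mu_n[f_n]\xrightarrow{\mathbb P}\nu[f]$ for any fixed $f\in\mathcal G$ and random $f_n\in\mathcal G$ with $\|f_n-f\|_\Theta\xrightarrow{\mathbb P}0$;*

*(b) $\sup_{u\in\Theta,\,r\ge\delta}|\mu_n(H_{r,u})-\nu(H_{r,u})|\xrightarrow{\mathbb P}0$ for every $\delta>0$.*

*Proof.* Fix $f\in\mathcal G$ and $\varepsilon>0$, and let $f^\pm(x)=f(x)\pm\eta\|x\|$. As $\eta\downarrow0$, the sets $[f^+]$ decrease to $[f]$ and the sets $[f^-]$ increase to $\{f>1\}$. By (6), there is an $\eta>0$ with $\nu[f^+]-\nu[f^-]<\varepsilon$.

Every $h$ in the ball $N_f=\{h\in\mathcal G:\|h-f\|_\Theta<\eta\}$ satisfies $[f^-]\subset[h]\subset[f^+]$. Since $\mu_n[f^\pm]\xrightarrow{\mathbb P}\nu[f^\pm]$, it follows that

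$$\sup_{h\in N_f}|\nu[h]-\nu[f]|\le\varepsilon\qquad\text{and, w.h.p.,}\qquad\sup_{h\in N_f}|\mu_n[h]-\nu[f]|\le2\varepsilon.$$

This proves continuity and (a).

The halfspaces in (b) have the form $[h]$ with $h(x)=v^Tx$ and $\|v\|\le1/\delta$. These linear functions form a compact subset of $\mathcal G$, which is covered by finitely many of the balls $N_f$. So the supremum in (b) is at most $3\varepsilon$ w.h.p. □

Now define

$$a(u)=\nu(H_{1,u})^\gamma,\qquad g(x)=\max_{u\in\Theta}\frac{u^Tx}{a(u)},\qquad S=[g],\qquad t_n=\left(\frac{c\,\nu(S)}p\right)^\gamma.$$

By (2), $\nu\{\|x\|\ge1\}=1$, so $\delta_0^\gamma\le a\le1$. By Lemma 1, $a$ is continuous, so the maximum is attained. The function $g$ is Lipschitz and positively homogeneous, hence in $\mathcal G$. Taking $u=x/\|x\|$ shows that $g(x)\ge\|x\|$. Thus $1\le\nu(S)<\infty$ and $t_n\to\infty$, and (7) yields

$$\frac{P(\lambda t_nS)}p\to\lambda^{-\alpha},\qquad\lambda>0. \tag{8}$$

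The next two propositions compare the true and the estimated region with $t_nS$. The first recovers Proposition 3 and Lemma 5 of He and Einmahl (2014) by a direct argument.

**Proposition 1.** *(a) $HD(x,P)\sim c\,g(x)^{-\alpha}$ as $g(x)\to\infty$.*

*(b) $\beta\sim ct_n^{-\alpha}$. For each $\lambda>1$ and all large $n$, $\ \lambda t_nS\subset\mathcal Q_n\subset\lambda^{-1}t_nS$.*

*Proof.* For $t>0$, let $m(t)$ and $M(t)$ be the infimum and the supremum of $P(H_{ta(u),u})$ over $u\in\Theta$. By (7), Lemma 1(b) applies to the measures $B\mapsto P(tB)/(ct^{-\alpha})$ along any sequence $t\to\infty$. Since $a(u)\ge\delta_0^\gamma$, and $\nu(H_{a(u),u})=1$ by (3), it gives

$$m(t)\sim M(t)\sim ct^{-\alpha},\qquad t\to\infty.$$

If $g(x)\le t$, then $u^Tx\le ta(u)$ for all $u$. If $g(x)\ge t$, then $u^Tx\ge ta(u)$ for some $u$. So by (4),

$$g(x)\le t\ \Rightarrow\ HD(x,P)\ge m(t),\qquad\quad g(x)\ge t\ \Rightarrow\ HD(x,P)\le M(t). \tag{9}$$

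Taking $t=g(x)$ proves (a).

For (b), fix $\lambda>1$. By (8), $P(\lambda t_nS)<P(\mathcal Q_n)<P(\lambda^{-1}t_nS)$ for large $n$. Hence there is a point in $\mathcal Q_n\setminus\lambda t_nS$ and a point in $\lambda^{-1}t_nS\setminus\mathcal Q_n$. Applying (9) to these two points gives

$$m(\lambda t_n)\le\beta<M(t_n/\lambda).$$

Dividing by $ct_n^{-\alpha}$, and letting $n\to\infty$ and then $\lambda\downarrow1$, shows that $\beta\sim ct_n^{-\alpha}$. Consequently $M(\lambda t_n)<\beta<m(t_n/\lambda)$ for each fixed $\lambda>1$ and all large $n$. Both inclusions now follow from (9). □

**Proposition 2.** *There is a random $\widehat g\in\mathcal G$ such that, w.h.p., $\widehat{\mathcal Q}_n=\{\widehat g\ge\widehat t_n\}$ and $\widehat{\mathcal C}_n=\{\widehat g=\widehat t_n\}$. Moreover, $\|\widehat g-g\|_\Theta\xrightarrow{\mathbb P}0$ and $\widehat t_n/t_n\xrightarrow{\mathbb P}1$.*

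*Proof.* Let $s_n=(cn/k)^\gamma$ and $\mu_n(B)=(n/k)P_n(s_nB)$. For $f\in\mathcal G$, (7) gives $\mathbb E\,\mu_n[f]\to\nu[f]$. As $k\mu_n[f]$ is binomial, $\operatorname{Var}\mu_n[f]\le\mathbb E\,\mu_n[f]/k\to0$. So $\mu_n\rightsquigarrow\nu$ by Chebyshev's inequality. In particular,

$$\frac1k\,\#\{i:\|X_i\|\ge\lambda s_n\}\xrightarrow{\mathbb P}\lambda^{-\alpha},\qquad\lambda>0.$$

The limit is above $1$ for $\lambda<1$ and below $1$ for $\lambda>1$, so $\widehat U/s_n\xrightarrow{\mathbb P}1$. Since $\widehat\nu[f]=\mu_n[(s_n/\widehat U)f]$, Lemma 1(a) gives $\widehat\nu\rightsquigarrow\nu$.

Put $\widehat a(u)=\widehat\nu(H_{1,u})^{\widehat\gamma}$. By Lemma 1(b), $\widehat\nu(H_{1,u})$ converges in probability to $\nu(H_{1,u})\in[\delta_0,1]$, uniformly in $u$. Also $\widehat\gamma\xrightarrow{\mathbb P}\gamma$. So w.h.p. $\widehat\gamma>0$ and $1/\widehat a$ is bounded. On that event define

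$$\widehat g(x)=\sup_{u\in\Theta}\frac{u^Tx}{\widehat a(u)},$$

and elsewhere let $\widehat g=g$. Then $\widehat g$ is Lipschitz and belongs to $\mathcal G$, and

$$\|\widehat g-g\|_\Theta\le\sup_{u\in\Theta}\left|\frac1{\widehat a(u)}-\frac1{a(u)}\right|\xrightarrow{\mathbb P}0.$$

On the same event, the definition of $\widehat\nu^*$ gives

$$HD(w,\widehat\nu^*)^{\widehat\gamma}=\inf_{u\in\Theta:\,u^Tw>0}\frac{\widehat a(u)}{u^Tw}=\frac1{\widehat g(w)},\qquad w\in\Theta. \tag{10}$$

Thus $\widehat S=[\widehat g]$ w.h.p., and Lemma 1(a) yields $\widehat\nu(\widehat S)\xrightarrow{\mathbb P}\nu(S)$. Therefore

$$\frac{\widehat t_n}{t_n}=\frac{\widehat U}{s_n}\cdot\frac{\widehat\nu(\widehat S)^{\widehat\gamma}}{\nu(S)^\gamma}\cdot\left(\frac k{np}\right)^{\widehat\gamma-\gamma}\xrightarrow{\mathbb P}1,$$

because the logarithm of the last factor is $O_{\mathbb P}(1)\,(\log k-\log np)/\sqrt k$. In particular $\widehat t_n>0$ w.h.p., and inserting (10) in (5) gives the stated forms of $\widehat{\mathcal Q}_n$ and $\widehat{\mathcal C}_n$. □

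*Proof of Theorem 1.* Since $g\ge1$ on $\Theta$, Proposition 2 and homogeneity give

$$\sup_{x\ne0}\left|\frac{\widehat g(x)/\widehat t_n}{g(x)/t_n}-1\right|\xrightarrow{\mathbb P}0. \tag{11}$$

W.h.p. the numerator equals $1$ on $\widehat{\mathcal C}_n$, so $g(x)/t_n\xrightarrow{\mathbb P}1$ uniformly on $\widehat{\mathcal C}_n$. As $t_n\to\infty$, Proposition 1 shows that

$$\frac{HD(x,P)}\beta=\frac{HD(x,P)}{c\,g(x)^{-\alpha}}\cdot\left(\frac{g(x)}{t_n}\right)^{-\alpha}\cdot\frac{ct_n^{-\alpha}}\beta\xrightarrow{\mathbb P}1$$

uniformly on $\widehat{\mathcal C}_n$. Taking logarithms proves the first assertion.

For the second, fix $\lambda>1$. By (11), w.h.p. $\lambda t_nS\subset\widehat{\mathcal Q}_n\subset\lambda^{-1}t_nS$. By Proposition 1(b), $\mathcal Q_n$ eventually lies between the same two sets. Hence, w.h.p.,

$$\frac{P(\mathcal Q_n\,\Delta\,\widehat{\mathcal Q}_n)}p\le\frac{P(\lambda^{-1}t_nS)-P(\lambda t_nS)}p.$$

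By (8), the right side tends to $\lambda^\alpha-\lambda^{-\alpha}$, which is arbitrarily small for $\lambda$ close to $1$. □
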